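# When Are Promotion Activities Substitutes in a Diffusion Model of Participant Inflow?

Claude

*Autonomous unpublished manuscript*

## Abstract

A service organization can use costly promotion activities to raise the drift of its participant queue, which is modeled as a reflected Brownian motion. Ata, Lee and Tongarlak (2023) showed how to deploy a given menu of activities so as to minimize the long-run average cost. This paper asks whether acquiring one activity can make another more valuable. We answer the question for every continuous, nondecreasing, unbounded holding cost $H$ of polynomial growth. Let $G(z)=\mathbb E H(z+\xi)$, where $\xi$ is the stationary queue length without promotion, and let $\Lambda=\sup G'/\inf G'$. Enlarging the menu multiplies the marginal value of an activity by at most $\Lambda$. For each $H$, this is the smallest constant valid for all menus and idleness penalties, and four activities suffice to approach it. Thus the activities are always substitutes if and only if the holding cost is affine, whereas a quadratic holding cost permits unbounded complementarity. Under linear holding costs, the activities remain substitutes when participants abandon.

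## 1 Introduction

A public health agency has several ways to attract participants to a clinic, such as email, advertising and outreach. Ata, Lee and Tongarlak (2023) model these as activities that raise the drift of a reflected Brownian motion. Their system manager pays for promotion, congestion and idleness. They prove that a nested-threshold policy is optimal when the holding cost is linear.

Before an activity can be deployed, the agency must acquire the ability to run it, for example by signing a contract or training a team. This decision depends on how the activities interact. It is natural to expect them to be substitutes, because they all supply participants to the same queue. However, a new activity changes both the thresholds at which the others are used and the distribution of the queue length, so the net effect is not evident.

We determine exactly how far substitution can fail under the long-run average cost criterion. The holding cost may be any continuous, nondecreasing, unbounded function of polynomial growth. Theorem 1 shows that the worst-case factor by which a larger menu raises an activity's marginal value, over all menus and idleness penalties, is the ratio $\Lambda$ of the largest to the smallest slope of a smoothed holding cost. Hence the linear cost of the original model is, up to an additive constant, the only one in this class for which the activities are always substitutes. When $\Lambda$ is finite, greedy selection of a prescribed number of activities secures a fraction $1-e^{-1/\Lambda}$ of the best possible savings. Theorem 2 shows that, under linear holding costs, substitution survives abandonment.

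The source of complementarity is as follows. The manager keeps a reserve of waiting participants as protection against idleness. A fast activity allows a smaller reserve, and the resulting saving depends on the marginal holding cost at the level where the queue usually sits. A cheap activity can move that level to a region where holding is more expensive.

The main technical step is a comparison of two optimally controlled systems. We compare them at equal shadow prices of a participant, rather than at equal queue lengths, and find an inequality that their Bellman equations preserve. It bounds the stationary distribution of one shadow price by a power of the other.

**Literature Review.** Drift rate control was solved on a bounded interval by Ata, Harrison and Shepp (2005), and Ghosh and Weerasinghe (2007) added holding costs. Our use of the shadow price as the independent variable follows the first of these papers. Ata, Lee and Tongarlak (2023) treat the half-line, and Ata, Tongarlak, Lee and Field (2023) treat a volunteer system with abandonment. In these papers the set of available controls is given.

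The closest results on substitution concern procurement. Anderson, Chen and Shao (2017, 2019) establish submodularity properties of optimal profit in the set of capacity suppliers. Chen and Li (2021) study such portfolio contracts through $M^\natural$-convexity. In those contract models, reserved capacity meets a single random demand. Here, the need for an activity is generated by a controlled process whose law depends on the whole menu. Garbe and Glazebrook (1998) prove submodularity or supermodularity in the set of job classes for scheduling systems that obey conservation laws. In linear control, diminishing returns in the set of actuators can fail; see Olshevsky (2018) and the survey by Dutta, Gharesifard and Smith (2026). We know of no earlier substitution theorem for the activities of a drift control problem.

Measuring complementarity by a ratio of marginal values is due to Lehmann, Lehmann and Nisan (2006). The passage from such a bound to a greedy guarantee is standard; see Nemhauser, Wolsey and Fisher (1978) and Das and Kempe (2011).

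## 2 Model

Fix a drift $\theta_0<0$, a variance $\sigma^2>0$ and an idleness penalty $p>0$. Activity $k$ raises the drift by $\mu_k>0$ and costs $c_k\mu_k$ per unit of time, where $c_k>0$. A *menu* $S$ is a finite set of activities. A policy is a measurable function $\delta:[0,\infty)\to[0,1]^S$, under which the queue length satisfies

$$
Z(t)=Z(0)+X(t)+\int_0^t\Big(\theta_0+\sum_{k\in S}\mu_k\delta_k(Z(r))\Big)dr+L(t)\ge 0. \tag{1}
$$

Here $Z(0)$ is fixed, $X$ is a $(0,\sigma^2)$ Brownian motion, and $L$ is the continuous nondecreasing process that starts at zero and increases only when $Z=0$. A policy is *admissible* if its drift is bounded above by a negative constant for all large queue lengths. Let $\beta(S)$ be the infimum over admissible policies of

$$
\limsup_{t\to\infty}\frac1t\,\mathbb E\Big[\int_0^t\Big(\sum_{k\in S}c_k\mu_k\delta_k(Z(r))+H(Z(r))\Big)dr+pL(t)\Big]. \tag{2}
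$$

Except in Theorem 2, we assume that $H:[0,\infty)\to\mathbb R$ is continuous, nondecreasing, unbounded and of polynomial growth. The model of Ata, Lee and Tongarlak (2023) has $H(z)=hz$.

**Definition (Substitutes).** The marginal value of activity $k\notin S$ is
$$\Delta(k\mid S)=\beta(S)-\beta(S\cup\{k\})\ge0.$$
The activities are *substitutes* if $\Delta(k\mid T)\le\Delta(k\mid S)$ whenever $S\subseteq T$ and $k\notin T$.

Without promotion, the stationary queue length $\xi$ is exponential with mean $\ell=\sigma^2/(2|\theta_0|)$. Define

$$
G(z)=\mathbb E H(z+\xi),\qquad g=G'=\frac{G-H}{\ell},\qquad \Lambda=\frac{\sup_{z\ge0} g(z)}{\inf_{z\ge0} g(z)}\in[1,\infty]. \tag{3}
$$

The function $g$ is continuous and strictly positive. Because $H=G-\ell G'$, we have $\Lambda=1$ if and only if $H$ is affine. If $H$ is absolutely continuous, then $g(z)=\mathbb EH'(z+\xi)$, so $\Lambda\le\sup H'/\inf H'$.

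For example, $H(z)=z^2$ gives $\Lambda=\infty$. If the slope of $H$ rises from $h_1$ to $h_2$ at a queue length $d$, then
$$\Lambda=\frac{h_2}{h_1+(h_2-h_1)e^{-d/\ell}}.$$

Unless stated otherwise, we choose the units of queue length and time so that $\theta_0=-1$ and $\sigma^2=2$. This changes neither $\Lambda$ nor ratios of marginal values, and it gives $g=G-H$.

## 3 The Marginal Value of a Promotion Activity

### 3.1 Solution to the Bellman Equation

For a menu $S$, let

$$
\Phi(x)=\sum_{k\in S}\mu_k(x-c_k)^+,\qquad u(x)=\sum_{k\in S}\mu_k\mathbf 1_{\{c_k<x\}}.
$$

Thus $\Phi$ is convex and $u$ is its left derivative. Let $f$ denote the relative value function, and call $y=-f'$ the *shadow price* of a participant. After minimizing over $\delta$, the Bellman equation becomes

$$
-y'(z)=\beta-y(z)+\Phi(y(z))-H(z),\qquad y(0)=p. \tag{4}
$$

The next proposition extends the solution of Ata, Lee and Tongarlak (2023) to our holding costs. It and Lemma 1 are proved in Appendix A.

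**Proposition 1.** *There is a unique pair $(\beta,y)$, with $y\in C^1[0,\infty)$, that solves (4) and satisfies $y=\beta-G$ for all large $z$. It has the following properties.*

*(i) The function $s=-y'$ satisfies $s\ge g>0$.*

*(ii) We have $\beta=\beta(S)$, and it is optimal to use activity $k$ exactly when $y(Z)>c_k$.*

*(iii) If the lowest cost $c$ in $S$ is less than $p$, and $\bar z=y^{-1}(c)$, then $\beta(S)=c+G(\bar z)$.*

Under this policy the drift is $\theta(z)=u(y(z))-1$. The stationary density $\pi$ is proportional to $\exp\int_0^z\theta$. Let

$$
Q_S(x)=\int_{y^{-1}(x)}^\infty\pi(z)\,dz,\qquad x\le p,
$$

and set $Q_S(x)=1$ for $x>p$. This is the stationary distribution function of the shadow price. In particular, activity $k\in S$ is used a fraction $1-Q_S(c_k)$ of the time. The following envelope formula expresses marginal values through these distributions.

**Lemma 1.** *For $k\notin S$ and $t\in[0,1]$, let $S_t$ be $S$ together with activity $k$ at the reduced rate $t\mu_k$. Then*

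$$
\Delta(k\mid S)=\mu_k\int_0^1\int_{c_k}^\infty\big(1-Q_{S_t}(x)\big)\,dx\,dt .
$$

To study $Q_S$, define

$$
m(z)=\frac1{\pi(z)}\int_z^\infty\pi(r)\,dr,\qquad w(z)=s(z)-g(z).
$$

We also regard $m$, $w$ and $s$ as functions of the shadow price $x=y(z)\in(-\infty,p]$. A dot denotes differentiation with respect to $x$.

**Lemma 2.** *The functions $m$ and $w$ are continuous, and $m=1$, $w=0$ for $x\le0$. Except at the finitely many points $x=c_k$, they are continuously differentiable and*

$$
\dot w=u-\frac ws,\qquad \frac{\dot m}{m}=\frac{u-1+1/m}{s},\qquad \frac{\dot Q_S}{Q_S}=\frac1{ms},\qquad u\ge1-\frac1m\ge0. \tag{5}
$$

*If $1\le g\le\Lambda<\infty$, then also*

$$
m\le1+w,\qquad \Lambda+w\le\Lambda m. \tag{6}
$$

**Proof.** By (4), $w=\beta-y+\Phi(y)-G$. Hence $w'=w-us$ away from the thresholds. Also $m'=-1-(u-1)m$. Dividing by $dx/dz=-s$ gives the first two equations in (5). The third follows from $\dot Q_S=\pi/s$.

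The drift is nonincreasing, so $m(z)=\int_0^\infty\exp\big(\int_z^{z+t}\theta\big)dt$ is nonincreasing in $z$. Thus $\dot m\ge0$, which gives $u\ge1-1/m$.

Finally, $(\pi w)'=-\pi ug$ and $(\pi(m-1))'=-\pi u$. Both $w$ and $m-1$ vanish for large $z$, so

$$
\pi(z)w(z)=\int_z^\infty\pi ug,\qquad \pi(z)(m(z)-1)=\int_z^\infty\pi u .
$$

These identities give $m\ge1$ and the values for $x\le0$. When $1\le g\le\Lambda$, they give $m-1\le w\le\Lambda(m-1)$, which is (6). ∎

### 3.2 The Complementarity Bound and Its Sharpness

The next lemma is the central step. Subscripts 1 and 2 refer to two menus with the same holding cost and idleness penalty.

**Lemma 3.** *Suppose that $\Lambda<\infty$ and $u_1(x)\le u_2(x)$ for all $x$. Then $Q_2(x)\ge Q_1(x)^\Lambda$ for all $x$.*

**Proof.** Choose the monetary unit so that $1\le g\le\Lambda$. All functions below are evaluated at the same shadow price $x$. Let

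$$
A=\Lambda+w_1,\qquad B=1+w_2,\qquad R=\log\frac{Am_1}{\Lambda Bm_2}.
$$

Because $s_i=g+w_i$, where $g$ is evaluated at the queue length of system $i$, we have

$$
1+w_1\le s_1\le A,\qquad B\le s_2\le\Lambda+w_2. \tag{7}
$$

We claim that $R\le0$. The function $R$ is continuous and piecewise continuously differentiable, and it vanishes for $x\le0$. It therefore suffices to show that $\dot R\le0$ at any point where $R>0$ and $x$ is not the cost of an activity. Fix such a point. By (6),

$$
(\Lambda+w_1)(1+w_1)\ge Am_1>\Lambda Bm_2\ge(1+w_2)(\Lambda+w_2).
$$

Hence $w_1>w_2$. By (7), both $s_1$ and $s_2$ then lie in $[B,A]$.

Equation (5) gives $\dot R=D_1(u_1)-D_2(u_2)$, where

$$
D_1(v)=\frac{v-w_1/s_1}{A}+\frac{v-1+1/m_1}{s_1},\qquad
D_2(v)=\frac{v-w_2/s_2}{B}+\frac{v-1+1/m_2}{s_2}.
$$

These affine functions have slopes satisfying $0<1/A+1/s_1\le1/s_2+1/B$. Let $u_*=1-1/m_1$. Since $u_2\ge u_1\ge u_*\ge0$, it follows that

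$$
\dot R\le D_1(u_*)-D_2(u_*).
$$

Using $s_1\le A$, we obtain

$$
D_1(u_*)\le\frac{u_*-w_1/A}{A}=\frac1A\Big(\frac\Lambda A-\frac1{m_1}\Big). \tag{8}
$$

On the other hand,

$$
D_2(u_*)=\frac{u_*}B+\frac\kappa{s_2},\qquad\text{where}\quad \kappa=\frac1{m_2}-\frac1{m_1}+\frac1B-1 .
$$

*Case 1.* $\kappa\ge0$. Then $D_2(u_*)\ge u_*/B\ge u_*/A\ge D_1(u_*)$, so $\dot R\le0$.

*Case 2.* $\kappa<0$. Then $s_2\ge B$ gives $D_2(u_*)\ge(u_*+\kappa)/B$. Together with (8), this yields

$$
\dot R\le\frac\Lambda{A^2}-\frac1{Am_1}-\frac1{Bm_2}+\Big(\frac2{Bm_1}-\frac1{B^2}\Big).
$$

The expression in parentheses is at most $1/m_1^2$. Moreover, $R>0$ means that $1/(Bm_2)>\Lambda/(Am_1)$. Therefore

$$
\dot R\le\frac\Lambda{A^2}-\frac{1+\Lambda}{Am_1}+\frac1{m_1^2}
=\Big(\frac\Lambda A-\frac1{m_1}\Big)\Big(\frac1A-\frac1{m_1}\Big)\le0,
$$

where the last step uses $m_1\le A\le\Lambda m_1$ from (6). This proves the claim.

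By the claim and (7),
$$m_1s_1\le Am_1\le\Lambda Bm_2\le\Lambda m_2s_2.$$
Thus (5) gives $\dot Q_2/Q_2\le\Lambda\dot Q_1/Q_1$. Integrating from $x$ to $p$, where both distribution functions equal one, completes the proof. ∎

To prove sharpness, we need the optimal cost when the activities are fast. The following lemma is proved in Appendix A.

**Lemma 4.** *Consider a sequence of menus $S_n$ and penalties $p_n$. Suppose that the cheapest activity in $S_n$ has cost $\underline c_n<p_n-1$ and rate $\nu_n\to\infty$. Let $F_n(x)=\Phi_n(x)-(x-\underline c_n)$. If*

$$
I_n=\int_{\underline c_n+1}^{p_n}\frac{dx}{F_n(x)}\longrightarrow I<\infty,
$$

*then $\beta(S_n)-\underline c_n\to G(I)$.*

**Theorem 1.** *Fix $\theta_0$, $\sigma$ and $H$ as in Section 2.*

*(i) If $\Lambda<\infty$, then for every $p>0$, all menus $S\subseteq T$ and every $k\notin T$,*

$$
\Delta(k\mid T)\le\Lambda\,\Delta(k\mid S).
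$$

*(ii) For every $\lambda\in(0,\Lambda)$, including when $\Lambda=\infty$, there are a penalty $p$ and four activities with $c_1<c_2<c_3<c_4<p$ such that*

$$
\Delta(4\mid\{1,2,3\})>\lambda\,\Delta(4\mid\{2,3\})>0 .
$$

**Proof.** For part (i), apply Lemma 3 to $S_t$ and $T_t$. Bernoulli's inequality gives

$$
1-Q_{T_t}\le1-Q_{S_t}^\Lambda\le\Lambda(1-Q_{S_t}).
$$

The result follows from Lemma 1.

For part (ii), the continuity of $g$ allows us to choose $a,b,\varepsilon>0$ such that

$$
G(b+\varepsilon)-G(b)>\lambda\,\big(G(a+\varepsilon)-G(a)\big). \tag{9}
$$

Choose $\rho>0$ with $\frac a2\big(\frac1\rho+\frac1{1+\rho}\big)=b$. This is possible because the left side takes every positive value. For large $n$, let $p=e^{\varepsilon n^2}$ and define the activities as follows.

| $k$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\mu_k$ | $\rho n$ | $n$ | $n^2$ | $n^3$ |
| $c_k$ | $1$ | $e^{an/2}$ | $e^{an}$ | $2e^{an}$ |

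We compute the limit in Lemma 4 for four menus. Split the integral at the costs in the menu. A piece $[x_1,x_2]$ on which $F_n$ has slope $\alpha$ contributes $\alpha^{-1}\log(F_n(x_2)/F_n(x_1))$. Every slope lies between a positive multiple of $n$ and $2n^3$. Hence $\log F_n(x)=\log(x-\underline c_n)+O(\log n)$, and the contribution equals

$$
\frac1\alpha\log\frac{x_2-\underline c_n}{x_1-\underline c_n}+o(1).
$$

Without activity 1, the range below $c_3$ contributes $a+o(1)$. With activity 1, it contributes
$$\frac a{2\rho}+\frac a{2(1+\rho)}+o(1)=b+o(1).$$
The range above $c_3$ contributes $\varepsilon+o(1)$ without activity 4, and $o(1)$ with it. So the limits for $\{2,3\}$, $\{2,3,4\}$, $\{1,2,3\}$ and $\{1,2,3,4\}$ are $a+\varepsilon$, $a$, $b+\varepsilon$ and $b$, respectively.

Adding activity 4 does not change the lowest cost of a menu. Lemma 4 therefore gives

$$
\Delta(4\mid\{2,3\})\to G(a+\varepsilon)-G(a)>0,\qquad
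\Delta(4\mid\{1,2,3\})\to G(b+\varepsilon)-G(b).
$$

By (9), any sufficiently large $n$ yields the required example. ∎

**Corollary 1.** *The activities are substitutes for all menus and all idleness penalties if and only if $H$ is affine. For $H(z)=z^2$, the ratio $\Delta(k\mid T)/\Delta(k\mid S)$ has no finite upper bound.*

Now suppose that the agency may acquire $N$ activities from a finite list of at least $N$ candidates. The *greedy* rule starts with the empty menu and adds, $N$ times, an activity of largest marginal value. Let $V(S)=\beta(\emptyset)-\beta(S)$ denote the savings.

**Corollary 2.** *If $\Lambda<\infty$, the greedy menu achieves at least $1-e^{-1/\Lambda}$ times the largest savings of any menu of size $N$.*

**Proof.** Let $O$ be an optimal menu and $S^i$ the greedy menu after $i$ steps. Adding the members of $O$ to $S^i$ one at a time and using Theorem 1 gives

$$
V(O)-V(S^i)\le\Lambda\sum_{k\in O\setminus S^i}\Delta(k\mid S^i)\le\Lambda N\big(V(S^{i+1})-V(S^i)\big).
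$$

Each step thus multiplies the remaining gap by at most $1-1/(\Lambda N)$. ∎

### 3.3 Further Characterization under Linear Holding Costs

This subsection takes $H(z)=hz$ and returns to the original units. Lemma 3 with $\Lambda=1$ gives a stronger form of substitution.

**Corollary 3.** *Adding an activity $j$, raising $\mu_j$ or lowering $c_j$ does not increase the fraction of time that any other activity is used under the policy of Proposition 1.*

Marginal values are also easy to compute. Write $\beta_S(p)$ to display the dependence on the penalty, and let $\eta=h\sigma^2/2$ and $\phi(x)=\theta_0x+\Phi(x)$. The next proposition replaces the search for the average cost in Ata, Lee and Tongarlak (2023) by a single forward integration.

**Proposition 2.** *The optimal cost and the threshold $z_k$ of an activity with $c_k<p$ satisfy*

$$
\beta_S'(p)=\frac{\eta}{\beta_S(p)+\phi(p)},\qquad \beta_S(0+)=\frac\eta{|\theta_0|},\qquad z_k=\frac{\beta_S(p)-\beta_S(c_k)}h. \tag{10}
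$$

**Proof.** In the original units, (4) reads $-\frac{\sigma^2}2y'=\beta+\phi(y)-hz$. If $y(z)>0$, the shifted function $y(z+\cdot)$ solves this equation with constant $\beta-hz$ and penalty $y(z)$. It also has the required form at infinity. By Proposition 1,
$$\beta_S(y(z))=\beta_S(p)-hz.$$
Setting $y(z)=c_k$ gives the threshold, and differentiating gives the differential equation. For small $p$ no activity is used, and $\beta_S(p)=\eta/|\theta_0|+p|\theta_0|$. ∎

Lastly, suppose that participants abandon at rate $\gamma>0$, so that $-\gamma Z$ is added to the drift in (1). Every policy is then admissible. The case $h=0$ is the workload model of Ata, Tongarlak, Lee and Field (2023). The following theorem is proved in Appendix A.

**Theorem 2.** *In the model with abandonment and $H(z)=hz$, $h\ge0$, the activities are substitutes for all menus and all $p>0$.*

## 4 A Numerical Example

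The rounded values in this section are illustrative and are not used in any proof. We first take the data of Ata, Lee and Tongarlak (2023): $\theta_0=-1.5$, $\sigma=2$, $h=3$, $p=100$, $\mu=(0.5,0.7,0.175,2.625)$ and $c=(5,8,20,50)$. The four activities are email, online advertising, broadcast advertising and outreach. Between consecutive costs, (10) is a separable equation for $\beta_S+\phi$. Solving it gives the following values of outreach.

| Existing menu $S$ | $\beta(S)$ | $\beta(S\cup\{4\})$ | $\Delta(4\mid S)$ |
|---|---|---|---|
| $\emptyset$ | 154.0 | 90.2 | 63.8 |
| $\{1\}$ | 108.5 | 67.1 | 41.4 |
| $\{1,2\}$ | 56.1 | 43.6 | 12.5 |
| $\{1,2,3\}$ | 50.0 | 41.4 | 8.6 |

The marginal value falls as the menu grows. The cost 41.4 of the full menu agrees with the value those authors report.

Complementarity does not require the extreme parameters used to prove sharpness. Let $\theta_0=-1$, $\sigma^2=2$, $H(z)=z^2$ and $p=100$. Take a cheap activity with $\mu_1=c_1=1$, and two outreach teams with $\mu_2=\mu_3=40$ and $c_2=c_3=40$. Solving (4) between the thresholds gives

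$$
\Delta(3\mid\{2\})\approx42.385-42.204=0.181,\qquad \Delta(3\mid\{1,2\})\approx17.770-17.540=0.230 .
$$

The cheap activity raises the value of the second team by about 27%.

## 5 Concluding Remarks

We found the exact worst-case complementarity among promotion activities for a broad class of holding costs. With a linear holding cost, an activity that is not worth its acquisition cost today cannot become worthwhile when the agency acquires others. With a nonlinear holding cost it can, and its value can rise by at most the factor $\Lambda$.

Our results concern long-run average costs and activities that leave the variance unchanged. We have not determined the sharp constant when abandonment and nonlinear holding costs are both present. We also do not claim that the greedy guarantee in Corollary 2 is tight.

## A Proofs

**Proof of Proposition 1.** For $\beta\ge G(0)$, set $y_\beta=\beta-G$ on $[G^{-1}(\beta),\infty)$. This function is nonpositive there, so it solves the differential equation in (4). The right side of that equation is Lipschitz in $y$. Hence $y_\beta$ extends uniquely back to zero, and $y_\beta(0)$ is continuous in $\beta$.

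The function $v=y_\beta-\beta+G$ satisfies $v'=v-\Phi(y_\beta)$ and vanishes for large $z$. Thus

$$
v(z)=\int_0^\infty e^{-t}\Phi(y_\beta(z+t))\,dt\ge0. \tag{11}
$$

It follows that $y_\beta(0)\ge\beta-G(0)$. Since $y_{G(0)}(0)=0$, some $\beta$ gives $y_\beta(0)=p$. Fix this $\beta$ and write $y=y_\beta$. Then

$$
s(z)-g(z)=-v'(z)=\int_0^\infty e^{-t}\big[\Phi(y(z))-\Phi(y(z+t))\big]dt. \tag{12}
$$

We have $s=g>0$ for large $z$. If $s$ had a zero, then at its largest zero the right side of (12) would be nonnegative and the left side negative. So $s>0$, and (12) proves (i). Equation (11) gives $v(\bar z)=0$, which is the identity $\beta=c+G(\bar z)$.

Now let $(\beta,y)$ be any solution with the stated form at infinity, and let $f(z)=-\int_0^zy$. Then $f\in C^2$, $f'(0)=-p$, and $f$ and $f'$ have polynomial growth. For every $\delta\in[0,1]^S$, (4) gives

$$
f''+\Big(-1+\sum_k\mu_k\delta_k\Big)f'+\sum_kc_k\mu_k\delta_k+H\ge\beta,
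$$

with equality for $\delta_k=\mathbf 1_{\{y>c_k\}}$. The latter policy is admissible.

Under any admissible policy, $Z$ is stochastically dominated by a constant plus a reflected Brownian motion with negative drift. Each moment of $Z(t)$ is therefore bounded in $t$. By Itô's formula, the expected cost up to time $t$ is at least $\beta t+f(Z(0))-\mathbb Ef(Z(t))$, with equality for the stated policy. Dividing by $t$ proves (ii), and hence (iii). It also shows that $\beta$ is unique, and (4) then determines $y$. ∎

**Proof of Lemma 1.** Use the subscript $t$ for the menu $S_t$, and let $\varphi(x)=\mu_k(x-c_k)^+$. For $r,t\in[0,1]$, put $d=y_r-y_t$. Subtracting the Bellman equations and using the convexity of $\Phi_t$ gives

$$
-d'\ge\beta_r-\beta_t+\theta_t(z)d+(r-t)\varphi(y_r),
$$

where $\theta_t(z)$ is the optimal drift for $S_t$. Multiply by $\pi_t$ and integrate. The function $\pi_td$ vanishes at zero and at infinity, so we obtain the first of the inequalities

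$$
(r-t)\int\pi_t\varphi(y_r)\le\beta_t-\beta_r\le(r-t)\int\pi_r\varphi(y_t).
$$

The second follows by exchanging $r$ and $t$. Both integrals lie in $[0,\varphi(p)]$, so $\beta_t$ is Lipschitz in $t$.

By continuous dependence in (4), $y_r\to y_t$ locally uniformly as $r\to t$. Because $y_t$ is strictly decreasing, the thresholds converge, and so $\pi_r\to\pi_t$ in $L^1$. Therefore

$$
-\frac{d\beta_t}{dt}=\int\pi_t\varphi(y_t)=\mu_k\int_{c_k}^\infty\big(1-Q_{S_t}(x)\big)dx.
$$

Integrating over $t$ completes the proof. ∎

**Proof of Lemma 4.** Take $n$ large, so that $\nu_n>1$ and $I_n<I+1/2$. Let $\bar z_n=y_n^{-1}(\underline c_n)$. By Proposition 1(iii), it suffices to show that $\bar z_n\to I$. For $z\le\bar z_n$ and $x=y_n(z)$, the same result and (4) give

$$
s_n=F_n(x)+G(\bar z_n)-H(z)\ge F_n(x)\ge(\nu_n-1)(x-\underline c_n). \tag{13}
$$

Hence $z_n'=y_n^{-1}(\underline c_n+1)=\int_{\underline c_n+1}^{p_n}dx/s_n$ is at most $I_n$. Let $g_0>0$ be the minimum of $g$ on $[0,I+1]$. Using (13) and $s_n\ge g$, we find

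$$
\min\{\bar z_n,I+1\}-z_n'\le\int_0^1\frac{dr}{\max\{g_0,(\nu_n-1)r\}}\longrightarrow0.
$$

Thus $\bar z_n\le I_n+o(1)$.

For the lower bound, let $C=G(I+1)-H(0)$. For large $n$ and $x\ge\underline c_n+1$, (13) gives
$$s_n\le F_n(x)+C\le F_n(x)\Big(1+\frac C{\nu_n-1}\Big).$$
Therefore $\bar z_n\ge z_n'\ge I_n(1-o(1))$. ∎

**Proof of Theorem 2.** We again normalize $\theta_0=-1$ and $\sigma^2=2$. Solve the state equation for $\gamma\int_0^tZ$ and substitute into (2). Since $\mathbb EZ(t)$ is bounded, the holding cost is equivalent to adding $h/\gamma$ to $p$ and to every $c_k$, up to a constant common to all menus and policies. So we may take $h=0$. The Bellman equation is then

$$
-y'=\beta-(1+\gamma z)y+\Phi(y),\qquad y(0)=p. \tag{14}
$$

*Step 1: The solution.* Let $m_0(z)=\int_0^\infty e^{-(1+\gamma z)t-\gamma t^2/2}dt$. It decreases to zero and satisfies $-m_0'=1-(1+\gamma z)m_0\to0$. For $\beta\ge0$, the function $\beta m_0$ solves the differential equation in (14) for large $z$. Extend it back to zero as a solution $y_\beta$.

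Since $\Phi\ge0$, an integrating factor gives $y_\beta\ge\beta m_0$. Also, $y_\beta(0)$ is continuous in $\beta$ and vanishes at $\beta=0$. Hence some $\beta>0$ gives a positive solution $y$ of (14).

Let $\theta=u(y)-1-\gamma z$, let $\pi$ be the density proportional to $\exp\int_0^z\theta$, and let $s=-y'$. Differentiating (14) gives $s'=-\theta s-\gamma y$. Thus

$$
\pi(z)s(z)=\gamma\int_z^\infty\pi y>0. \tag{15}
$$

So $y$ decreases strictly from $p$ to zero, and $s\to0$ at infinity. The verification argument in Proposition 1 and the proof of Lemma 1 now apply with this drift. It remains to prove that $u_1\le u_2$ implies $Q_2\ge Q_1$ on $(0,p]$.

*Step 2: The queue lengths.* The function $\varphi=\Phi_2-\Phi_1$ is nondecreasing. Let $d=y_2-y_1$, and write $\Phi_2(y_2)-\Phi_2(y_1)=\alpha(z)d$ with $\alpha$ bounded and measurable. With $\tilde\pi(z)=\exp\int_0^z(\alpha(r)-1-\gamma r)\,dr$, equation (14) gives

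$$
(\tilde\pi d)'=-\tilde\pi\,\big(\beta_2-\beta_1+\varphi(y_1)\big).
$$

The last factor is nonincreasing in $z$. So the derivative can change sign only from negative to positive. Because $\tilde\pi d$ vanishes at zero and at infinity, $d\le0$. The inverse functions $z_i=y_i^{-1}$ therefore satisfy $z_2\le z_1$.

*Step 3: The slopes.* As functions of the shadow price,

$$
\dot s_i=u_i(x)-1-\gamma z_i(x)+\frac{\gamma x}{s_i},\qquad s_i(0+)=0.
$$

By Step 2, $\dot s_1\le\dot s_2$ wherever $s_1>s_2$, apart from finitely many points. Hence $s_1\le s_2$.

*Step 4: The distributions.* For either menu, regard $M=\pi s$ as a function of $x$. By (15), $\dot M=\gamma xM/s^2$ and $\dot Q=M/s^2=\dot M/(\gamma x)$. Moreover, $M(x)/(\gamma x)\le Q(x)\to0$ as $x\downarrow0$. Integration by parts gives

$$
Q(x)=\frac{M(x)}{\gamma x}+\int_0^x\frac{M(r)}{\gamma r^2}\,dr,
$$

and therefore

$$
\frac{Q(x)}{\dot Q(x)}=\frac{s(x)^2}\gamma\left[\frac1x+\int_0^x\frac1{r^2}\exp\Big(-\int_r^x\frac{\gamma t}{s(t)^2}\,dt\Big)dr\right].
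$$

The right side is increasing in the function $s$. By Step 3, $\dot Q_2/Q_2\le\dot Q_1/Q_1$. Integrating from $x$ to $p$ gives $Q_2\ge Q_1$, and Lemma 1 completes the proof. ∎
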